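\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks=true,citecolor=purple,linkcolor=blue]{hyperref}

\renewcommand{\phi}{\varphi}
\newcommand{\mo}{\mathfrak}
\newcommand{\lan}{\mathcal{L}}
\newcommand{\sm}{\mathord{\smallsmile}}
\newcommand{\fr}{\mathord{\smallfrown}}
\newcommand{\wsm}{\mathord{\circ_{\smallsmile}}}
\newcommand{\wfr}{\mathord{\circ_{\smallfrown}}}
\newcommand{\bsm}{\mathord{\bullet_{\smallsmile}}}
\newcommand{\bfr}{\mathord{\bullet_{\smallfrown}}}
\newcommand{\cneg}{\mathord{\sim}}
\newcommand{\op}{\mathord{\star}}
\newcommand{\aff}{\mathsf{id}}
\newcommand{\subs}{\rightsquigarrow}
\newcommand{\ts}[1]{\llbracket #1\rrbracket}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\None}{\mathsf{None}}
\newcommand{\Here}{\mathsf{Here}}
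\newcommand{\Next}{\mathsf{Next}}
\newcommand{\All}{\mathsf{All}}
\DeclareMathOperator{\st}{st}

\theoremstyle{definition}
\swapnumbers
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}

\title{A short proof of the characterization theorems\\
for logics with negative modalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
De Groot, Marcos and Stefanes proved that, over the class of all Kripke models, positive logic extended with any selection of six negative and restoration modalities is the fragment of first-order logic preserved by the corresponding simulations. We give a simpler proof. It treats the six connectives by one lemma about preorders, applies compactness once, and uses no saturated models. The same lemma yields their adequacy theorem and their Hennessy--Milner theorem for modally saturated models.
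\end{abstract}

\section{Introduction}

\noindent
There are two standard ways of matching a modal language with a structural relation between models. A theorem in the style of Hennessy and Milner~\cite{HM85} says that, on suitable models, the relation holds exactly when all formulas are preserved. A theorem in the style of Van Benthem~\cite{Ben76} says that the language expresses exactly the first-order properties that the relation preserves. De Groot, Marcos and Stefanes~\cite{GMS25} call these \emph{intrinsic} and \emph{relative} characterizations, and they prove both for a family of logics without classical negation. This paper gives a simpler proof of their results.

\paragraph{Restorative modal logics.}
The logics in question add to $\top,\bot,\wedge,\vee$ a set $\Lambda$ of unary connectives, chosen from a list of six. Two are weak negations: $\sm\phi$ says that $\phi$ is not necessary, and $\fr\phi$ that $\phi$ is impossible. The other four, the \emph{restoration connectives}, record whether these negations are consistent or determined on a given formula. They are neither monotone nor antitone, and their simulation conditions compare a world with its own successors. The main theorem of~\cite{GMS25} states that, for every such $\Lambda$ and over all Kripke models, a first-order formula $\alpha(x)$ is expressible in the resulting language if and only if it is preserved by $\Lambda$-simulations.

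\paragraph{Simulations and saturation.}
The proof in~\cite{GMS25} follows the route taken for basic modal logic in~\cite{BRV01} and for positive modal logic by Kurtonina and De Rijke~\cite{KR97}. Adequacy is proved in six cases. A second analysis in six cases shows that preservation of formulas is a simulation on image-finite models, and this is then adapted to modally saturated models. Finally, two compactness arguments and a passage to $\omega$-saturated elementary extensions reduce the relative characterization to the intrinsic one. Among related results are Olkhovikov's characterizations for guarded connectives over the lattice operations~\cite{Olk17}, and Fan's for the consistency connective in the presence of classical negation~\cite{Fan15}.

\paragraph{Sources of the method.}
Our proof adapts two existing ideas. The first is to describe a connective by pairs of sets, one where its argument must be true and one where it must be false. Ding and Yang~\cite{DY26} do this for bundled modalities over a Boolean base. Our Definition~\ref{def:lift} is a one-directional version of their \emph{independent bisimulation} \cite[Definition~4.4]{DY26}, which in turn generalizes the bisimulation for non-contingency of~\cite{FWD14}. Testing a relation against the sets that it respects, as in Lemma~\ref{lem:key}, is familiar from neighbourhood semantics~\cite{HKP09}.

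The second idea is Lindstr\"om's~\cite{Lin69}: name a sequence of approximate back-and-forth relations by new symbols, and let compactness make the sequence infinite. It is a known substitute for saturation in proofs of interpolation and preservation theorems; see~\cite{Doe01,Vaa25}, and compare~\cite{BB99}.

\paragraph{Contributions.}
We show that the six simulation conditions are instances of one inclusion $S\subseteq S^{\op}$, where $S\mapsto S^{\op}$ is a monotone, first-order definable operation on relations. For a preorder $S$, we show that $S^{\op}$ is determined by the action of $\op$ on the upward closed sets. When $S$ comes from finitely many formulas, \emph{every} upward closed set is definable. This supplies the approximations that Lindstr\"om's argument needs, and the relative characterization follows from one application of compactness.

The only case distinction between the connectives that remains is a comparison of definitions, recorded in two tables. Saturated extensions are not needed, and the relative characterization no longer depends on the intrinsic one. We take definitions from~\cite{GMS25}, but no results; the only outside theorem we use is first-order compactness.

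\paragraph{Structure of the paper.}
Section~\ref{sec:sem} puts the six connectives in a common format. Section~\ref{sec:sim} does the same for simulations and proves adequacy. Section~\ref{sec:fin} treats finite sets of formulas. Sections~\ref{sec:hm} and~\ref{sec:vb}, which are independent of each other, prove the intrinsic and the relative characterization. Section~\ref{sec:comb} applies the argument to further connectives, and Section~\ref{sec:conc} concludes.

\section{Kripke semantics for restorative modal logics}\label{sec:sem}

\noindent
Fix a nonempty set $K$, of any cardinality, and a \emph{restorative similarity type}, that is, a set
$\Lambda\subseteq\{\sm,\fr,\wsm,\wfr,\bsm,\bfr\}$.
The language $\lan_\Lambda$ is built from letters $p_k$ ($k\in K$) and the constants $\top,\bot$ by means of $\wedge$, $\vee$ and the unary connectives in $\Lambda$. (In~\cite{GMS25} the last four symbols are drawn as white and black circles carrying a smile or a frown.) For a binary relation $S$ and a set $X$, we write $S[X]$ for the image and $S^{-1}[X]$ for the preimage of $X$, and $S[w]$ for $S[\{w\}]$.

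\begin{definition}\label{def:sem}
A \emph{Kripke model} $\mo M=\langle W,R,\{P_k\}_{k\in K}\rangle$ consists of a nonempty set $W$, a relation $R\subseteq W\times W$ and sets $P_k\subseteq W$. The letter $p_k$ is true at the worlds in $P_k$, the connectives $\top,\bot,\wedge,\vee$ are read classically, and
\[
\begin{array}{lcl}
w\Vdash\sm\phi &\text{iff}& s\nVdash\phi\text{ for some }s\in R[w],\\
w\Vdash\fr\phi &\text{iff}& s\nVdash\phi\text{ for all }s\in R[w],\\
w\Vdash\wsm\phi &\text{iff}& w\nVdash\phi,\text{ or }s\Vdash\phi\text{ for all }s\in R[w],\\
w\Vdash\wfr\phi &\text{iff}& w\Vdash\phi,\text{ or }s\nVdash\phi\text{ for all }s\in R[w],\\
w\Vdash\bsm\phi &\text{iff}& w\Vdash\phi,\text{ and }s\nVdash\phi\text{ for some }s\in R[w],\\
w\Vdash\bfr\phi &\text{iff}& w\nVdash\phi,\text{ and }s\Vdash\phi\text{ for some }s\in R[w].
\end{array}
\]
The \emph{truth set} of $\phi$ is $\ts\phi:=\{w\in W\mid w\Vdash\phi\}$.
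\end{definition}

Each clause looks only at a world and its successors. Hence a world of $\mo M$ or $\mo M'$ satisfies the same formulas in its own model as in the disjoint union $\mo M\uplus\mo M'$.

Each clause also asserts or denies that $\phi$ is true in one place and false in another. To make this precise, consider the families of sets
\[
\None(u):=\{\varnothing\},\qquad
\Here(u):=\{\{u\}\},\qquad
\Next(u):=\{\{s\}\mid s\in R[u]\}.
\]

\begin{definition}\label{def:format}
To each connective $\op$ we assign a \emph{kind} and two families $\A,\B$:
\[
\begin{array}{c|cccccc}
\op & \sm & \fr & \wsm & \wfr & \bsm & \bfr\\ \hline
\text{kind} & \text{asserting} & \text{denying} & \text{denying} & \text{denying} & \text{asserting} & \text{asserting}\\
\A & \None & \Next & \Here & \Next & \Here & \Next\\
\B & \Next & \None & \Next & \Here & \Next & \Here
\end{array}
\]
With $\op$ understood, a set $U\subseteq W$ \emph{splits} a world $u$ if $X\subseteq U$ and $Y\cap U=\varnothing$ for some $X\in\A(u)$ and $Y\in\B(u)$. We let $\op U$ be the set of worlds that $U$ splits if $\op$ is asserting, and the complement of that set if $\op$ is denying.
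\end{definition}

The six clauses of Definition~\ref{def:sem} now all read
\begin{equation}\label{eq:sem}
\ts{\op\phi}=\op\ts\phi .
\end{equation}
For instance, $\wsm\phi$ fails at $u$ exactly when $\ts\phi$ contains $u$ and omits some successor of $u$.

\section{Simulations}\label{sec:sim}

\noindent
We first recall the simulations of~\cite[Section~4]{GMS25}. In the next definition and in Lemma~\ref{lem:table}, the variable $s$ ranges over $R[w]$ and $t$ over $R[v]$.

\begin{definition}\label{def:sim}
A \emph{$\Lambda$-simulation} on $\mo M$ is a relation $S\subseteq W\times W$ such that every $(w,v)\in S$ satisfies (Sim$_k$) for all $k\in K$ and (Sim$\op$) for all $\op\in\Lambda$:
\[
\begin{array}{ll}
(\mathrm{Sim}_k) & w\in P_k\text{ implies }v\in P_k\\
(\mathrm{Sim}\sm) & \forall s\,\exists t\; tSs\\
(\mathrm{Sim}\fr) & \forall t\,\exists s\; tSs\\
(\mathrm{Sim}\wsm) & \forall t\,\bigl(vSt\text{ or }(vSw\text{ and }\exists s\; sSt)\bigr)\\
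(\mathrm{Sim}\wfr) & \forall t\,\bigl(tSv\text{ or }\exists s\; tSs\bigr)\\
(\mathrm{Sim}\bsm) & \forall s\,\bigl(wSs\text{ or }\exists t\; tSs\bigr)\\
(\mathrm{Sim}\bfr) & \forall s\,\bigl(sSw\text{ or }(vSw\text{ and }\exists t\; sSt)\bigr)
\end{array}
\]
A $\Lambda$-simulation \emph{between} $\mo M$ and $\mo M'$ is a $\Lambda$-simulation on $\mo M\uplus\mo M'$.
\end{definition}

The six modal conditions can be replaced by a single one.

\begin{definition}\label{def:lift}
Fix a connective $\op$ and a relation $S\subseteq W\times W$. A world $u'$ \emph{matches} a world $u$ if, for all $X\in\A(u)$ and $Y\in\B(u)$ with $S[X]\cap Y=\varnothing$, there are $X'\in\A(u')$ and $Y'\in\B(u')$ with
\[
X'\subseteq S[X]\qquad\text{and}\qquad Y'\subseteq S^{-1}[Y].
\]
The \emph{orientation} of a pair $(w,v)$ is $(u,u'):=(w,v)$ if $\op$ is asserting, and $(u,u'):=(v,w)$ if $\op$ is denying. We let $S^{\op}$ be the set of pairs whose orientation $(u,u')$ is such that $u'$ matches $u$.
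\end{definition}

\begin{lemma}\label{lem:table}
The operation $S\mapsto S^{\op}$ is monotone, and $S^{\op}$ is defined by a fixed first-order formula in $R$ and $S$. All pairs in $S$ satisfy \textup{(Sim$\op$)} if and only if $S\subseteq S^{\op}$.
\end{lemma}

\begin{proof}
Enlarging $S$ leaves fewer pairs $X,Y$ to consider and enlarges $S[X]$ and $S^{-1}[Y]$, which gives monotonicity. Substituting the entries of Definition~\ref{def:format} into Definition~\ref{def:lift} gives:
\[
\begin{array}{c|c|c|l}
\op & X,\ Y & X',\ Y' & (w,v)\in S^{\op}\text{ iff}\\ \hline
\sm & \varnothing,\ \{s\} & \varnothing,\ \{t\} & \forall s\,\exists t\; tSs\\
\fr & \{t\},\ \varnothing & \{s\},\ \varnothing & \forall t\,\exists s\; tSs\\
\wsm & \{v\},\ \{t\} & \{w\},\ \{s\} & \forall t\,\bigl(vSt\text{ or }(vSw\text{ and }\exists s\; sSt)\bigr)\\
\wfr & \{t\},\ \{v\} & \{s\},\ \{w\} & \forall t\,\bigl(tSv\text{ or }(wSv\text{ and }\exists s\; tSs)\bigr)\\
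\bsm & \{w\},\ \{s\} & \{v\},\ \{t\} & \forall s\,\bigl(wSs\text{ or }(wSv\text{ and }\exists t\; tSs)\bigr)\\
\bfr & \{s\},\ \{w\} & \{t\},\ \{v\} & \forall s\,\bigl(sSw\text{ or }(vSw\text{ and }\exists t\; sSt)\bigr)
\end{array}
\]
The last column is first-order. It differs from Definition~\ref{def:sim} only by two occurrences of the conjunct $wSv$, which is true of every $(w,v)\in S$.
\end{proof}

Call a set $U\subseteq W$ \emph{$S$-closed} if $S[U]\subseteq U$. The following lemma is the core of the paper.

\begin{lemma}\label{lem:key}
Let $S\subseteq W\times W$ and $w,v\in W$, and consider the statement
\begin{equation}\label{eq:pres}
w\in\op U\text{ implies }v\in\op U,\quad\text{for every $S$-closed set }U.
\end{equation}
\begin{enumerate}
\item[\textup{(a)}] If $(w,v)\in S^{\op}$, then \eqref{eq:pres} holds.
\item[\textup{(b)}] If $S$ is a preorder and \eqref{eq:pres} holds, then $(w,v)\in S^{\op}$.
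\end{enumerate}
\end{lemma}

\begin{proof}
Let $(u,u')$ be the orientation of $(w,v)$. For either kind of connective, \eqref{eq:pres} says that every $S$-closed set that splits $u$ also splits $u'$.

(a) Let $U$ be $S$-closed, with $X\subseteq U$ and $Y\cap U=\varnothing$ for some $X\in\A(u)$ and $Y\in\B(u)$. Then $S[X]\subseteq U$ and $S^{-1}[Y]\cap U=\varnothing$. In particular $S[X]\cap Y=\varnothing$, so matching provides $X'\in\A(u')$ inside $S[X]$ and $Y'\in\B(u')$ inside $S^{-1}[Y]$. These show that $U$ splits $u'$.

(b) Let $X\in\A(u)$ and $Y\in\B(u)$ satisfy $S[X]\cap Y=\varnothing$. The two sets
\[
S[X]\qquad\text{and}\qquad W\setminus S^{-1}[Y]
\]
are $S$-closed, by transitivity. Each contains $X$ and is disjoint from $Y$, by reflexivity and the choice of $X$ and $Y$. So both split $u$, and hence both split $u'$. The first yields $X'\in\A(u')$ with $X'\subseteq S[X]$. The second yields $Y'\in\B(u')$ with $Y'\subseteq S^{-1}[Y]$.
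\end{proof}

\begin{theorem}[Adequacy]\label{thm:adeq}
If $S$ is a $\Lambda$-simulation and $wSv$, then every $\lan_\Lambda$-formula true at $w$ is true at~$v$.
\end{theorem}

\begin{proof}
We show by induction that every truth set is $S$-closed. For letters this is (Sim$_k$). The $S$-closed sets include $\varnothing$ and $W$, and are closed under unions and intersections. If $\ts\phi$ is $S$-closed and $\op\in\Lambda$, then $\ts{\op\phi}=\op\ts\phi$ is $S$-closed by Lemma~\ref{lem:key}(a), because $S\subseteq S^{\op}$.
\end{proof}

\section{Finite sets of formulas}\label{sec:fin}

\noindent
For $\Phi\subseteq\lan_\Lambda$, write $\mo M,w\subs_\Phi\mo M',w'$ if every member of $\Phi$ that is true at $w$ in $\mo M$ is true at $w'$ in $\mo M'$. We then say that $(\mo M',w')$ \emph{$\Phi$-subsumes} $(\mo M,w)$. On the worlds of a single model, $\subs_\Phi$ is a preorder. When $\Phi=\lan_\Lambda$ we write $\subs_\Lambda$.

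\begin{definition}
Let $\Phi$ be finite. For each set $\mathcal D$ of subsets of $\Phi$, fix one formula $\bigvee_{\Delta\in\mathcal D}\bigwedge\Delta$, where $\bigwedge\varnothing=\top$ and $\bigvee\varnothing=\bot$. Let $D(\Phi)$ be the set of these formulas, and put
\[
\Phi^+:=\Phi\cup\{\op\delta\mid \op\in\Lambda,\ \delta\in D(\Phi)\}.
\]
Both $D(\Phi)$ and $\Phi^+$ are finite subsets of $\lan_\Lambda$.
\end{definition}

\begin{lemma}\label{lem:dnf}
Let $\Phi$ be finite and let $\mathcal C$ be a class of pointed models. Some $\delta\in D(\Phi)$ is true at exactly those pointed models that $\Phi$-subsume a member of $\mathcal C$.
\end{lemma}

\begin{proof}
Let $\mathcal D$ consist of the sets $\{\phi\in\Phi\mid\mo M,w\Vdash\phi\}$ with $(\mo M,w)\in\mathcal C$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\Phi$ be finite and $\op\in\Lambda$. In every Kripke model, ${\subs_{\Phi^+}}\subseteq(\subs_\Phi)^{\op}$.
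\end{lemma}

\begin{proof}
Let $w\subs_{\Phi^+}v$ in $\mo M$, and let $U$ be $\subs_\Phi$-closed. Lemma~\ref{lem:dnf}, applied to $\{(\mo M,u)\mid u\in U\}$, gives $\delta\in D(\Phi)$ with $\ts\delta=U$. Since $\op\delta\in\Phi^+$ and $\ts{\op\delta}=\op U$, we see that $w\in\op U$ implies $v\in\op U$. Now apply Lemma~\ref{lem:key}(b).
\end{proof}

\section{Intrinsic characterization}\label{sec:hm}

\noindent
Every $\lan_\Lambda$-formula abbreviates a formula of the basic modal language, which has $\Box$, $\Diamond$ and classical negation. A model is \emph{modally saturated} if, for every world $u$, each set of basic modal formulas that is finitely satisfiable in $R[u]$ is satisfied at some world of $R[u]$. This includes the \emph{image-finite} models, in which every $R[u]$ is finite.

\begin{theorem}[Intrinsic characterization]\label{thm:hm}
Let $\Lambda$ be a restorative similarity type and $\mo M$ a modally saturated Kripke model. Then $w\subs_\Lambda v$ if and only if some $\Lambda$-simulation on $\mo M$ contains $(w,v)$.
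\end{theorem}

\begin{proof}
In view of Theorem~\ref{thm:adeq}, it suffices to show that $S:={\subs_\Lambda}$ is a $\Lambda$-simulation. It clearly satisfies (Sim$_k$). Let $wSv$ and $\op\in\Lambda$, let $(u,u')$ be the orientation of $(w,v)$, and take $X\in\A(u)$ and $Y\in\B(u)$ with $S[X]\cap Y=\varnothing$.

Write $S_\Phi$ for $\subs_\Phi$. As $X$ and $Y$ have at most one element each, $S_\Phi[X]\cap Y=\varnothing$ for all finite $\Phi\subseteq\lan_\Lambda$ that include a suitable finite set. For each such $\Phi$, Lemma~\ref{lem:step} gives $X_\Phi\in\A(u')$ and $Y_\Phi\in\B(u')$ with
\[
X_\Phi\subseteq S_\Phi[X]\qquad\text{and}\qquad Y_\Phi\subseteq S_\Phi^{-1}[Y].
\]
If $\A$ is $\None$ or $\Here$, then $X_\Phi$ does not depend on $\Phi$, so it lies in $\bigcap_\Phi S_\Phi[X]=S[X]$. If $\A$ is $\Next$ and $X=\{a\}$, then the sets $X_\Phi$ show that the $\lan_\Lambda$-formulas true at $a$ are finitely satisfiable in $R[u']$. Saturation then gives $a'\in R[u']$ with $aSa'$. Either way, some $X'\in\A(u')$ lies in $S[X]$.

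The same reasoning gives $Y'\in\B(u')$ inside $S^{-1}[Y]$; when $\B$ is $\Next$ and $Y=\{b\}$, use the classical negations of the $\lan_\Lambda$-formulas false at $b$. Hence $(w,v)\in S^{\op}$.
\end{proof}

\section{Relative characterization}\label{sec:vb}

\noindent
Kripke models are the structures for first-order logic with equality over a binary symbol $\mathbf R$ and unary symbols $\mathbf P_k$ ($k\in K$). Transcribing Definition~\ref{def:sem} into this language gives the \emph{standard translation} $\st(x,\phi)$, which holds of $w$ in $\mo M$ exactly when $\mo M,w\Vdash\phi$.

\begin{definition}\label{def:preserved}
A first-order formula $\alpha(x)$ is \emph{preserved by $\Lambda$-simulations} if $\mo M\models\alpha[w]$ implies $\mo M'\models\alpha[w']$ whenever $w$ is a world of $\mo M$, $w'$ is a world of $\mo M'$, and some $\Lambda$-simulation between $\mo M$ and $\mo M'$ contains $(w,w')$.
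\end{definition}

\begin{theorem}[Relative characterization]\label{thm:vb}
Let $\Lambda$ be a restorative similarity type. A first-order formula $\alpha(x)$ is preserved by $\Lambda$-simulations if and only if it is equivalent, over all Kripke models, to $\st(x,\phi)$ for some $\phi\in\lan_\Lambda$.
\end{theorem}

\begin{proof}
Standard translations are preserved, by Theorem~\ref{thm:adeq} applied to $\mo M\uplus\mo M'$. Conversely, suppose that $\alpha$ is preserved. Add to the signature a unary symbol $\mathbf Q$, constants $c,d$, and binary symbols $\mathbf S_0,\mathbf S_1,\dots$. Let $\alpha^{\mathbf Q}$ and $\alpha^{\neg\mathbf Q}$ be the results of restricting all quantifiers of $\alpha$ to $\mathbf Q$ and to its complement. Let $T$ consist of the following sentences, for all $i\in\mathbb N$, $k\in K$ and $\op\in\Lambda$:
\[
\begin{array}{ll}
(\mathrm T1) & \forall x\forall y\,\bigl(x\mathbf Ry\to(\mathbf Qx\leftrightarrow\mathbf Qy)\bigr)\wedge\mathbf Qc\wedge\neg\mathbf Qd\wedge\alpha^{\mathbf Q}(c)\wedge\neg\alpha^{\neg\mathbf Q}(d)\wedge c\,\mathbf S_0\,d,\\[2pt]
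(\mathrm T2) & \forall x\forall y\,(x\,\mathbf S_i\,y\wedge\mathbf P_kx\to\mathbf P_ky),\\[2pt]
(\mathrm T3) & \mathbf S_i\subseteq(\mathbf S_{i+1})^{\op}.
\end{array}
\]
Here (T3) is first-order by Lemma~\ref{lem:table}.

The theory $T$ has no model. Indeed, by (T1) a model would be a disjoint union $\mo M\uplus\mo M'$, with $\alpha$ true of $c$ in $\mo M$ and false of $d$ in $\mo M'$. The relation $S:=\bigcup_iS_i$ would contain $(c,d)$ and satisfy every (Sim$_k$). By monotonicity, $S_i\subseteq(S_{i+1})^{\op}\subseteq S^{\op}$ for all $i$ and all $\op\in\Lambda$. So $S$ would be a $\Lambda$-simulation that fails to preserve $\alpha$.

By compactness, some finite $T_0\subseteq T$ has no model. Choose $n\in\mathbb N$ and a finite $K_0\subseteq K$ such that the instances of (T2) and (T3) in $T_0$ have $i<n$ and $k\in K_0$. Define finite sets $\Phi_n\subseteq\dots\subseteq\Phi_0$ by
\[
\Phi_n:=\{p_k\mid k\in K_0\},\qquad \Phi_i:=(\Phi_{i+1})^+\quad(i<n).
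\]
Suppose that $\mo M,w\subs_{\Phi_0}\mo M',w'$, with $\mo M\models\alpha[w]$ and $\mo M'\not\models\alpha[w']$. On $\mo M\uplus\mo M'$, interpret $\mathbf Q$ as the domain of $\mo M$, the constants $c,d$ as $w,w'$, and $\mathbf S_i$ as $\subs_{\Phi_i}$ for $i\le n$. Then (T1) holds. The instances of (T2) in $T_0$ hold because $\Phi_n\subseteq\Phi_i$, and those of (T3) hold by Lemma~\ref{lem:step}. This is a model of $T_0$, a contradiction.

Thus every pointed model that $\Phi_0$-subsumes a pointed model of $\alpha$ satisfies $\alpha$. By Lemma~\ref{lem:dnf}, applied to the class of pointed models of $\alpha$, the formula $\alpha$ is equivalent to $\st(x,\delta)$ for some $\delta\in D(\Phi_0)$.
\end{proof}

\section{Classical negation and combined modalities}\label{sec:comb}

\noindent
The proof of the main results is complete. We add that it applies to other connectives once they are put in the format of Definition~\ref{def:format}, taking $S\subseteq S^{\op}$ as the simulation condition for $\op$.

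\begin{example}
Classical negation $\cneg$ is asserting, with $\A=\None$ and $\B=\Here$, and then $S^{\cneg}=S^{-1}$. So the $(\Lambda\cup\{\cneg\})$-simulations are the symmetric $\Lambda$-simulations. The proofs of Theorems~\ref{thm:adeq}, \ref{thm:hm} and~\ref{thm:vb} apply unchanged, and give the results of \cite[Section~8]{GMS25}. Invariance is understood here between two models, as in Definition~\ref{def:preserved}.
\end{example}

Let $\Omega:=\{\aff,\cneg,\Diamond,\Box,\sm,\fr\}$, where $\aff\,\phi$ means $\phi$. A \emph{combined modality} \cite[Section~9]{GMS25} sends $\phi$ to $\op_1\phi\wedge\op_2\phi$ or to $\op_1\phi\vee\op_2\phi$, for some $\op_1,\op_2\in\Omega$. That paper asks for a \guillemotleft gluing condition\guillemotright\ for each combined modality, from which a simulation condition can be assembled.

Put $\All(u):=\{R[u]\}$. Every member of $\Omega$ can be presented as an asserting connective:
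\[
\begin{array}{c|cccccc}
\op & \aff & \cneg & \Diamond & \Box & \sm & \fr\\ \hline
\A & \Here & \None & \Next & \All & \None & \None\\
\B & \None & \Here & \None & \None & \Next & \All
\end{array}
\]
(For $\fr$ this yields the same relation $S^{\fr}$ as before.) Following \cite[Proposition~4.2]{DY26}, present the conjunction of $\op_1$ and $\op_2$ as the asserting connective with
\[
\A(u):=\{X_1\cup X_2\mid X_j\in\A_j(u)\},\qquad
\B(u):=\{Y_1\cup Y_2\mid Y_j\in\B_j(u)\}.
\]
The classical negations of $\aff,\Diamond,\Box$ are $\cneg,\fr,\sm$, respectively. Hence each disjunction is the negation of such a conjunction, and we present it as the denying connective with the same families. Equation~\eqref{eq:sem} holds in all cases. The gluing condition is then $S[X]\cap Y\neq\varnothing$, the condition under which Definition~\ref{def:lift} makes no demand on the pair $X,Y$.

\begin{theorem}\label{thm:comb}
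Let $\Lambda$ be a set of members of $\Omega$ and combined modalities. Call $S$ a $\Lambda$-simulation if it satisfies \textup{(Sim$_k$)} for all $k\in K$ and $S\subseteq S^{\op}$ for all $\op\in\Lambda$. Then Theorems~\ref{thm:adeq} and~\ref{thm:vb} hold for $\lan_\Lambda$, and Theorem~\ref{thm:hm} holds for image-finite models.
\end{theorem}

\begin{proof}
Each member of $\A(u)$ or $\B(u)$ is a union of at most two sets of the form $\varnothing$, $\{u\}$, $R[u]$, or $\{s\}$ with $s\in R[u]$. Quantifying over such members amounts to quantifying over at most two successors of $u$, so $S^{\op}$ is first-order definable. Monotonicity holds as before, $\Lambda$ is finite, and truth is unaffected by disjoint unions. Together with~\eqref{eq:sem}, this is all that the proofs of Lemmas~\ref{lem:key}, \ref{lem:dnf} and~\ref{lem:step} and of Theorems~\ref{thm:adeq} and~\ref{thm:vb} use.

Now let $w\subs_\Lambda v$ in an image-finite model, and let $\op\in\Lambda$. Whether $(w,v)\in S^{\op}$ depends only on the restriction of $S$ to the finite set $\{w,v\}\cup R[w]\cup R[v]$. On this set $\subs_\Lambda$ agrees with $\subs_\Phi$ for some finite $\Phi$. Lemma~\ref{lem:step} therefore gives $(w,v)\in(\subs_\Lambda)^{\op}$, so $\subs_\Lambda$ is a $\Lambda$-simulation.
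\end{proof}

\section{Conclusion}\label{sec:conc}

\noindent
The characterization theorems for restorative modal logics reduce to two elementary facts. For a preorder, the simulation condition of a connective says that the connective sends closed sets to closed sets. For a preorder induced by finitely many formulas, all closed sets are definable. Compactness then gives the relative characterization, and modal saturation gives the intrinsic one.

\paragraph{Finite models and modal depth.}
Because it rests on compactness, our proof of Theorem~\ref{thm:vb} gives no explicit bound on the depth of the modal equivalent, and it does not apply to preservation over finite models alone. The same is true of the proof in~\cite{GMS25}. For basic modal logic, Otto's game-based proof~\cite{Ott04} achieves both. We have not determined whether it can be adapted to the restoration connectives.

\end{document}
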